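\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cen}{\mathrm{Cen}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Near-Sufficiency of Motif Counts in Block Models:\\ The Cost of Truncation in Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of a network is lost when only its small motif counts are kept? We
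answer this for stochastic block models with at most $K$ blocks of comparable
sizes and comparable edge probabilities, from bounded mean degree to dense
graphs. No separation, rank or distinct-degree condition is imposed. The counts
of motifs on at most $m$ vertices in a graph with $N$ nodes are worth a fully
observed graph with $N^{1-\Theta(1/m)}$ nodes. From these counts one can produce
a model whose graphs on $N^{1-C_K/m}$ nodes are close to the true ones in total
variation, uniformly over all parameters. Every test or estimator at that size
can therefore be imitated from motif counts. At $N^{1-1/(200m)}$ nodes this is
impossible for any function of the counts. We also determine, up to a
subpolynomial factor, the number of nodes needed to tell any two such models
apart. It is the size at which their coarse edge probabilities, or finitely many
colored tree densities, first disagree.
\end{abstract}

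\section{Introduction}\label{sec:intro}
Much of network statistics begins by replacing a graph with a short list of
subgraph counts. For a block model the replacement is harmless in the limit,
since finitely many densities determine the parameters \citep{LS08,GKP24}. That
is a statement about infinite data. It leaves open whether the counts of one
finite graph support the same inferences as the graph itself.

\citet{DC26} recently gave a reason for doubt. In a symmetric rank-two family
with $K$ communities they described the curve, or \emph{fiber}, of
configurations that agree on all motifs with fewer than $2K-1$ vertices. The
friendship graph $F_{K-1}$ separates the points of a fiber, but very weakly. By
their extrapolation its count needs about $10^{15}$ nodes at $K=4$, while
model-based fits succeed with tens of thousands. Does such a gap come from motif
counting, or only from the particular count? We settle this at the level of
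exponents, for all block models with comparable block sizes and edge
probabilities.

Our main theorem (Section~\ref{sec:model}) measures the cost of truncation in
nodes. The census of order $m$ of an $N$-node graph can simulate an entire graph
on $N^{1-C_K/m}$ nodes from the same model, and the loss $1/m$ in the exponent
has the right order. The content of the theorem is its uniformity. Blocks may
merge at several different rates as $N$ grows, eigenvalues may sit at the noise
level, and community recovery may be impossible. In all these situations the
census keeps pace with the best procedure, whatever its running time.

To prove this one has to know what the best procedure can do. Our second theorem
supplies that. At a given size, some groups of blocks can be told apart node by
node, and we call these groups colors. The finer structure inside the colors
cannot be recovered, but it still affects the law of the graph. We show that it
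does so only through finitely many colored tree densities.

\paragraph{Contributions.}
(i) The cost of truncating the census at order $m$, with upper and lower bounds
of the same order in the exponent. (ii) The information-theoretic sample size
for testing any configuration against any other, up to a subpolynomial factor.
(iii) A method for bounding the distance between two planted models, by
generating both graphs through a public exchange of messages among the nodes.
(iv) A polynomial-time spectral pipeline that learns the model in total
variation without separation assumptions.

\section{Related Work}\label{sec:related}
\paragraph{Identifiability and moment estimators.}
\citet{LS08} proved that step graphons are finitely forcible, and \citet{GKP24}
showed that motifs on $4K^2-K$ vertices suffice. Moment estimators under rank or
degree conditions are due to \citet{BCL11} and \citet{GBO23}. Likelihood theory
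at a fixed identifiable parameter is developed by \citet{BCCZ13}. None of these
results compares counts with the full graph uniformly near degenerate
parameters. The closest model for our result is the theory of finite Gaussian
mixtures, where finitely many moments govern the statistical distance without
separation \citep{HK18,WY20,DWYZ23}. That theory uses independent observations,
whereas every edge of a graph involves two latent labels.

\paragraph{Testing block models.}
Against an Erd\H{o}s--R\'enyi null, cycle counts and second-moment arguments give
sharp results for symmetric models \citep{MNS15,BM17}. \citet{BB25} identify the
best signed counts among constant-degree tests against $G(n,1/2)$ for several
classes of block models. Between two planted models, \citet{RSWY23} and
\citet{SGSW26} obtain low-degree thresholds for counting communities, and
\citet{JKLW23} construct indistinguishable pairs with different numbers of
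blocks. We treat arbitrary pairs, and our lower bounds hold against all tests.

\paragraph{Tools.}
Using long paths to imitate spectral methods is standard \citep{HS17}, as is the
link between tree densities and color refinement \citep{DGR18,GR22}. Our message
protocol rests on the rectangle property of communication protocols
\citep{BJKS04}, and its successive revelation is in the spirit of \citet{Bol14}.
The lower bound for the census uses conditioning ideas from local limit theorems
for subgraph counts \citep{GK16,SS22}. It also uses the passage from a weak
metric to total variation through smoothness \citep{RR15}.

\section{Model and Main Theorem}\label{sec:model}
\paragraph{Generative model.}
Fix $K\ge2$ and $b\in(0,1/4]$. A \emph{configuration} $\Theta=(\Omega,w,B)$
consists of a set $\Omega$ of at most $K$ blocks, a probability vector $w$, and a
symmetric matrix $B$. Its density is $\rho(\Theta)=\max B$, and we assume
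\[
\min w\ge b,\qquad \min B\ge b\,\rho(\Theta),\qquad \rho(\Theta)\le1-b .
\]
Nodes draw independent labels $x_i\sim w$, and pairs are joined independently
with probability $B_{x_ix_j}$. Write $\PP^n_\Theta$ for the law of the graph on
$n$ nodes, and $\cB_N$ for the set of configurations with $\rho(\Theta)\ge1/N$.
Rows of $B$ may be arbitrarily close or equal.

The \emph{census} $\Cen_m(G)$ lists the homomorphism counts into $G$ of all graphs
with at most $m$ vertices. Subgraph counts and induced counts of that order carry
the same information.

\begin{theorem}[The cost of truncation]\label{thm:main}
There is a constant $C_K$, depending only on $K$, such that the following hold
for fixed $m$ as $N\to\infty$.
\begin{enumerate}
\item[(a)] \emph{What the census keeps.} Let $m>C_K$. There is an estimator
$\hat\Theta$, a function of at most $C_K$ entries of $\Cen_m(G)$, such that
\[
\sup_{\Theta\in\cB_N}\ \E_{G\sim\PP^N_\Theta}\,
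\TV\bigl(\PP^n_{\hat\Theta},\PP^n_\Theta\bigr)\to0
\qquad\text{for } n\le N^{1-C_K/m}.
\]
\item[(b)] \emph{What it loses.} Let $m\ge2$. There are
$\Theta,\Theta'\in\cB_N$ such that the laws of $\Cen_m(G)$ under $\PP^N_\Theta$
and $\PP^N_{\Theta'}$ are at total variation distance $o(1)$, while
$\TV(\PP^n_\Theta,\PP^n_{\Theta'})\to1$ for $n\ge N^{1-1/(200m)}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Every procedure can be imitated]
Let $m>C_K$ and $n\le N^{1-C_K/m}$. For every procedure on $n$-node graphs, some
randomized function of the order-$m$ census of an $N$-node graph has the same
output law up to $o(1)$ in total variation, uniformly on $\cB_N$.
\end{corollary}
\noindent Draw a graph from $\PP^n_{\hat\Theta}$ and run the procedure on it. In
Le Cam's terms, the deficiency of the census with respect to the smaller graph
tends to zero.

\paragraph{Colored trees.}
A \emph{coloring} is a surjection $\sigma:\Omega\to[L]$. For a symmetric matrix
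$U$ on $\Omega$ and a tree $T$ whose vertices carry colors $c_v$, put
\[
t(T;U)=\E\Bigl[\prod_{v}\mathbf 1\{\sigma(x_v)=c_v\}\prod_{uv\in E(T)}U_{x_ux_v}\Bigr],
\]
with $x_v$ independent of law $w$. Write $e(T)$ for the number of edges.

\begin{lemma}[Finitely many trees]\label{lem:basis}
There is $k_0=k_0(K)\ge2K$ with the following property. Take two colored,
weighted sets of at most $K$ blocks, with symmetric matrices $V,V'$ bounded
entrywise by $C_0$. Let $D$ be the largest value of $|t(T;V)-t(T;V')|$ over
colored trees with at most $k_0$ vertices. Then
$|t(T;V)-t(T;V')|\le C(T,K,C_0)\,D$ for every colored tree $T$.
\end{lemma}
\noindent Fix the block sets and colorings, for which there are finitely many
choices. The differences are then polynomials in $(w,V,w',V')$. By Hilbert's
basis theorem, finitely many of them generate the same ideal as all of them. The
cofactors are polynomials, so they are bounded on the parameter box.

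\begin{definition}\label{def:matched}
Let $\rho=\max(\rho(\Theta),\rho(\Theta'))$. The configurations are
\emph{$s$-matched} if they have colorings $\sigma,\sigma'$ onto a common set
$[L]$, and there is a symmetric $L\times L$ table $P$, such that the residuals
$U=B-P\circ\sigma$ and $U'=B'-P\circ\sigma'$ satisfy
\[
\max|U|,\ \max|U'|\le\sqrt{\rho/s},\qquad
|t(T;U)-t(T;U')|\le s^{-1/2}(\rho/s)^{e(T)/2}
\]
for every colored tree $T$ with at most $k_0$ vertices. Here
$(P\circ\sigma)_{aa'}=P_{\sigma(a)\sigma(a')}$.
\end{definition}

\begin{theorem}[The sample size of any pair]\label{thm:pair}
Fix $\eps\in(0,1)$ and let $s\to\infty$. Uniformly over $\Theta,\Theta'\in\cB_s$:
\begin{enumerate}
\item[(a)] If they are $s$-matched, then
$\TV(\PP^n_\Theta,\PP^n_{\Theta'})\to0$ for $n\le s^{1-\eps}$.
\item[(b)] If they are not, then a test based on the census of order
$\lceil C_K/\eps\rceil$ of one graph with $\lceil s^{1+\eps}\rceil$ nodes tells
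them apart with error $o(1)$.
\end{enumerate}
\end{theorem}
\noindent Let $n^*$ be the least $n$ with
$\TV(\PP^n_\Theta,\PP^n_{\Theta'})\ge1/2$, and let $s^*$ be the supremum of the
$s$ at which the pair is matched. The theorem says that $n^*=(s^*)^{1+o(1)}$, as
long as the mean degree at that size does not tend to zero.

\section{The Fiber at Weak Signal}\label{sec:fiber}
Take two distinct slope laws on one fiber of \citet{DC26}, with $K\ge3$. Both are
symmetric and have $K$ atoms $\gamma_a$. Their moments agree through order $2K-3$
and differ at order $2K-2$, and their largest atoms differ. Fix
$\rho_0\in(0,1/2)$ and let $\kappa\to0$.

\paragraph{Slopes that multiply.}
Let $B_{aa'}=\rho_0(1+\kappa\gamma_a\gamma_{a'})$. This is their model with a
constant radius and with mean squared slope proportional to $\kappa$. With one
color and $P=\rho_0$, every tree with an edge has residual density zero. So the
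pair is matched at a constant multiple of $\kappa^{-2}$. The largest entries of
$B$ and $B'$ differ by a constant multiple of $\kappa$, so it is not matched at a
larger constant multiple. Hence
\[
n^*=\kappa^{-2+o(1)},
\]
and a census of large order $m$ needs at most $\kappa^{-2-O(1/m)}$ nodes. The gap
in the friendship density is of order $\kappa^{3(K-1)}$. That exponent grows with
$K$, but it does not govern what higher-order counts can achieve.

\paragraph{Slopes that add.}
Let $B_{aa'}=\rho_0(1+\kappa(\gamma_a+\gamma_{a'}))$. With one color and
$P=\rho_0$, a tree with $e$ edges has residual density $\kappa^e$ times a
polynomial in the moments of order at most $e$. The first difference occurs at
$e=2K-2$, for the star. So this coloring works exactly when
$\kappa^e\lesssim s^{-(e+1)/2}$. Other colorings gain at most a constant factor.
Indeed, for $s\le\kappa^{-2}$ any admissible table has $P-\rho_0=O(s^{-1/2})$, and
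one can expand the star in $B-\rho_0=U+(P-\rho_0)\circ\sigma$. Hence
\[
n^*=\kappa^{-2+2/(2K-1)+o(1)} .
\]
Here the threshold order $2K-1$ appears in the sample size of the optimal test,
so the fiber limits every statistic.

\section{The Census Route}\label{sec:census}
The positive half of both theorems is a deterministic statement about two graphs
with the same counts. Put $J=K^2+K+1$.

\begin{proposition}\label{prop:census}
There is $C_1=C_1(K)$ such that the following holds for every
$\eta\in(0,1/(8J))$. Each $\Theta\in\cB_N$ has a set of \emph{typical} graphs on
$N$ nodes, of probability $1-o(1)$ uniformly in $\Theta$. There is a list of at
most $C_1$ motifs, depending only on $K$ and $\eta$, each with at most $C_1/\eta$
vertices. For large $N$, if a $\Theta$-typical graph and a $\Theta'$-typical graph
have the same counts on this list, then $\Theta$ and $\Theta'$ are
$N^{1-4J\eta}$-matched.
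\end{proposition}

\paragraph{Why order $1/\eta$ is enough.}
Paths of length $O(1/\eta)$ isolate the eigenvalues that exceed the rest by a
factor $N^\eta$. By invariant theory, equal counts then force the two spectral
embeddings to have almost the same moments after a rotation. Polynomials of the
embedding act as approximate color indicators, with errors of order $N^{-\eta}$.
These errors are far above the required accuracy of about $N^{-1/2}$, and we do
not try to remove them. We show instead that they are nearly the same in both
graphs. The discrepancy $\mathcal E$ between the two models then satisfies
$\mathcal E\lesssim N^{-\eta}\mathcal E+N^{-1/2+\eta}$, which is enough
(Appendix~\ref{app:census}).

\paragraph{Why something is lost.}
At mean degree $N^{1/(100m)}$ few nodes lie near a cycle of length at most $m$.
In the symmetric two-block model, expected tree counts do not depend on the
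strength of the communities. A small change in that strength therefore escapes
the census, although the full graph detects it easily. A smoothing argument rules
out information hidden in the exact integer values of the counts
(Appendix~\ref{app:lower}).

\section{The Information Barrier}\label{sec:barrier}
\begin{proposition}\label{prop:barrier}
Fix $\eps\in(0,1/(k_0+2))$. Suppose that $\Theta,\Theta'$ are $s$-matched and
$\max(\rho(\Theta),\rho(\Theta'))\ge s^{-1-\eps}$. Then
$\TV(\PP^n_\Theta,\PP^n_{\Theta'})\to0$ for $n\le s^{1-(k_0+2)\eps}$, uniformly as
$s\to\infty$.
\end{proposition}

The usual approach would compare each model with the coarse model $P$ by a
second-moment calculation. That fails, because both models can be far from the
coarse model while being close to each other. The additive example above is such
a case.

We generate the graph in a different way. In each round, every node posts random
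bits that depend on its own label and on the latest change in the public
posteriors of the other nodes. A random selection among the posted bits has
exactly the law of the graph. Throughout the rounds the labels remain independent
given the public record, so each round is a comparison of product measures. The
posteriors are built from tree densities, so the two models produce nearly the
same record. After boundedly many rounds, the remaining interaction is small
enough for a second-moment bound (Appendix~\ref{app:board}).

\section{The Spectral Pipeline}\label{sec:spectral}
The estimator of Theorem~\ref{thm:main} returns any configuration for which the
observed counts are typical. With the graph at hand, the same ideas give an
algorithm. It embeds and clusters the nodes at each of $J$ scales. It then fits
the remaining structure to the colored tree statistics of the clusters.

\begin{theorem}\label{thm:pipeline}
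For every $\eps\in(0,1)$ there is an estimator $\hat\Theta(G)$, computed with one
eigendecomposition and $N^{O(K^2)}$ arithmetic operations, such that
\[
\sup_{\Theta\in\cB_N}\ \E_{G\sim\PP^N_\Theta}\,
\TV\bigl(\PP^n_{\hat\Theta},\PP^n_\Theta\bigr)\to0
\qquad\text{for } n\le N^{1-\eps}.
\]
\end{theorem}

\section{Scope and Discussion}\label{sec:scope}
Measured in nodes, truncating the census at order $m$ costs a power of $N$ whose
exponent is of order $1/m$. The counts also give a uniformly valid confidence
set, namely all configurations for which they are typical. With probability
$1-o(1)$ this set contains the truth, and each of its members is
indistinguishable from the truth on $N^{1-C_K/m}$ nodes.

\paragraph{Limitations.}
The results are asymptotic for fixed $K$ and $b$. The constants $k_0$ and $C_K$
are not explicit, so we make no claim about any particular numerical sample size.
The two halves of Theorem~\ref{thm:main} match only up to a factor depending on
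$K$ in the exponent loss, and the example in part (b) is sparse. Vanishing blocks
are excluded. They would include planted clique, where motif counts are believed
to be far from optimal. Degree-corrected models are covered when the degree
parameter takes boundedly many comparable values. The continuous radial laws in
the experiments of \citet{DC26} are not covered.

\section*{Use of Generative AI}
This paper, including its proofs, was written by an AI system. The proofs have
not been formally verified.

\appendix
\section{Proofs}\label{app:proofs}
Constants $C$, $c_0$ and those in $O(\cdot)$ may depend on $K$, $b$ and the fixed
parameter $\eps$, $\eta$ or $m$. They never depend on the configurations or on
$s,N$, which are assumed large. A quantity is \emph{$K$-bounded} if it is bounded
in terms of $K$ alone. We extend a matrix $U$ bilinearly to signed measures,
writing $U(\mu,\nu)$, and identify a block with its point mass. We use freely
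that squared Hellinger distance is subadditive over products and controls total
variation.

\subsection{A quadratic-form estimate}
\begin{lemma}\label{lem:quad}
Let $Y_1,\dots,Y_n$ be independent, centered, uniformly bounded random vectors of
bounded dimension. Let $Q=\sum_{i<j}\langle H_{ij}Y_i,Y_j\rangle$, where the
matrices $H_{ij}$ satisfy $n\max\|H_{ij}\|\to0$. Then $\E e^Q\to1$.
\end{lemma}
\begin{proof}
Put $W_j=\sum_{i<j}H_{ij}Y_i$. Hoeffding's lemma, applied to $Y_n,Y_{n-1},\dots$
in turn, gives $\E\exp(2Q-C\sum_j|W_j|^2)\le1$. By the Cauchy--Schwarz and Jensen
inequalities,
\[
1\le(\E e^Q)^2\le\E\exp\Bigl(C\sum_j|W_j|^2\Bigr)\le\max_j\E\exp(Cn|W_j|^2).
\]
Each coordinate of $\sqrt n\,W_j$ is sub-Gaussian with variance proxy
$O(n^2\max\|H_{ij}\|^2)=o(1)$. So the right side tends to $1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:barrier} when $\rho\ge s^{-1+\eps}$}\label{app:board}
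Use the notation of Definition~\ref{def:matched}. Put $\tau=\sqrt{\rho/s}$,
$\Delta=s^{-1/2}$, $V=U/\tau$ and $V'=U'/\tau$. Since $n\le s^{1-\eps}$,
\begin{equation}\label{eq:small}
\tau/\rho\le s^{-\eps/2},\qquad \tau\sqrt{n/\rho}\le s^{-\eps/2}.
\end{equation}
In particular every entry of $P$ is of order $\rho$ and is at most $1-b/2$.

\emph{Step 1 (a norm that ties the two models together).}
Let $\mathcal A$ be the algebra of real functions on $\Omega\sqcup\Omega'$. For
$f\in\mathcal A$, let $w(f)$ and $w'(f)$ be its averages on the two parts. Let
$\sE f$ equal $w(f)$ on $\Omega$ and $w'(f)$ on $\Omega'$. Put
$(\sV f)(a)=\sum_{a'\in\Omega}w_{a'}V_{aa'}f(a')$ on $\Omega$, and likewise on
$\Omega'$.

Consider rooted trees $T$ in which some of the vertices carry colors. Let
$f_T\in\mathcal A$ be the density of $T$ in $V$ or $V'$, given the block of the
root. Then $|f_T|\le1$. Put $R=s^{\eps/10}$. Give $\mathcal A$ the norm whose unit
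ball is the closed absolutely convex hull of
\[
\{R^{-e(T)}f_T\}_T\ \cup\ \{f:\|f\|_\infty\le\Delta\}.
\]
We claim that the constant $1$ and the color indicators $1_c$ have norm at most
one, and that
\begin{equation}\label{eq:norm}
\begin{gathered}
\|f\|_\infty\le\|f\|,\qquad \|fg\|\le\|f\|\|g\|,\qquad \|\sV f\|\le R\|f\|,\\
|w(f)-w'(f)|\le C\Delta\|f\|,\qquad \|\sE f\|\le C\|f\|.
\end{gathered}
\end{equation}
It suffices to check the first four bounds on the generators. Multiplication
glues two trees at their roots, or gives zero if the root colors conflict. The
operator $\sV$ attaches a new root. The fourth bound follows from
Lemma~\ref{lem:basis} when $e(T)\le5/\eps$, and from $R^{-e(T)}\le\Delta$
otherwise. For the last bound, write $\sE f=w(f)\,1+(w'(f)-w(f))\,1_{\Omega'}$.

\emph{Step 2 (the protocol).}
Put $S=\lceil4/\eps\rceil$ and $S'=2S+1$. Each node $i$ first posts its color $c_i$
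on a public board. Set $u_i^{-1}=0$ and $u_i^0=1_{c_i}/\sE1_{c_i}$. The function
$u_i^0$ differs from $1_{c_i}/w(1_{c_i})$ by $O(\Delta)$ in sup norm, so
$\|u_i^0\|\le C$.

In round $t=0,\dots,S-1$, put $g_j^t=S'\tau\,\sV(u_j^t-u_j^{t-1})$. For each
$j\ne i$, node $i$ posts a fresh bit $\beta^t_{ij}$ with success probability
$P_{c_ic_j}+g_j^t(x_i)$. Define
\[
\xi^t_{ij}=\frac{\beta^t_{ij}-P_{c_ic_j}}{P_{c_ic_j}(1-P_{c_ic_j})},\qquad
h_i^t=\sum_{j\ne i}\log(1+\xi^t_{ij}g_j^t),\qquad
u_i^{t+1}=\frac{u_i^te^{h_i^t}}{\sE(u_i^te^{h_i^t})}.
\]
Each $u_i^t$ with $t\ge0$ is a probability density on both parts. Thus
$|g_j^t|\le2S'\tau$, and all success probabilities lie in $(0,1)$ by
\eqref{eq:small}.

These elements of $\mathcal A$ are the same functions of the board in both models.
Relative to independent Bernoulli$(P_{c_ic_j})$ bits, the likelihood of round $t$
is $\prod_ie^{h_i^t(x_i)}$. So in either model, given the board before round $t$,
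the labels are independent with densities $u_i^t$.

Under $\Theta$, let $\mu_i$ and $\nu_i$ be the laws on $\Omega$ with densities
$u_i^{S-1}$ and $u_i^S$. After the last round, each pair $i<j$ posts one
\emph{closing bit} with success probability
\begin{equation}\label{eq:closing}
p_{ij}+S'\,U(x_i-\mu_i,\,x_j-\mu_j),\qquad
p_{ij}=P_{c_ic_j}-S'\,U(\mu_i,\mu_j).
\end{equation}
Under $\Theta'$ we use the primed versions. Finally, each pair $e$ chooses one of
its $S'$ bits uniformly at random as its edge indicator $A_e$.

We claim that the output has law $\PP^n_\Theta$. The success probabilities of the
bits from $i$ to $j$ telescope to $SP_{c_ic_j}+S'U(x_i,\mu_j)$. Adding those from
$j$ to $i$ and \eqref{eq:closing} gives exactly $S'B_e$, where $B_e=B_{x_ix_j}$.
Let $Z_e$ be the sum over the bits of $e$ of the bit minus its success probability.
Given the labels and all bits, the $A_e$ are independent with means $B_e+Z_e/S'$.

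Now fix the labels and reveal the bits one at a time. For any nonempty set $F$ of
pairs, the product over $e\in F$ of the partial sums of $Z_e$ is a martingale,
because each step changes at most one factor by a centered increment. Hence
$\E[\prod_{e\in F}(A_e-B_e)\mid x]=0$ for all such $F$, which proves the claim.
The same holds under $\Theta'$. It therefore suffices to compare the two laws of
the complete board.

\emph{Step 3 (the posteriors converge).}
Put $a_t=\max_j\|u_j^t-u_j^{t-1}\|$. Call the board before round $t$ \emph{good} if
$a_l\le s^{-\eps l/4}a_0$ for all $l\le t$. On a good board $\|u_j^t\|\le C$.

Condition on a good board and on $x_i$, in either model. Let
$\zeta=\max_j\|g_j^t\|\le CR\tau a_t$. The $\xi^t_{ij}$ are independent, with
\[
|\xi^t_{ij}|\le C/\rho,\qquad \E(\xi^t_{ij})^2\le C/\rho,\qquad
|\E\xi^t_{ij}|\le C\zeta/\rho .
\]
By \eqref{eq:small}, $\gamma:=\zeta\sqrt{n/\rho}+\zeta/\rho\le Cs^{-2\eps/5}a_t$.
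Since $\dim\mathcal A\le2K$, an Auerbach basis makes the norm equivalent to the
largest coordinate, within a factor $2K$. Bernstein's inequality, applied to each
coordinate and to the number of successes, gives with probability at least
$1-s^{-3}$
\[
\Bigl\|\sum_j\xi^t_{ij}g_j^t\Bigr\|\le C\gamma\log s,\qquad
\zeta^2\sum_j(\xi^t_{ij})^2\le C\gamma^2\log s .
\]
The power series of the logarithm then gives $\|h_i^t\|\le s^{-\eps/3}a_t$. Since
$\sE u_i^t=1$, the exponential and geometric series give
$\|u_i^{t+1}-u_i^t\|\le C\|h_i^t\|$. So with probability $1-o(1)$ the board stays
good through all rounds, and $a_S\le C/s$.

\emph{Step 4 (the rounds have nearly the same law).}
The color probabilities are at least $b$ and differ by at most $\Delta$. So the
color sequences are at squared Hellinger distance $O(n\Delta^2)=o(1)$.

Given a good board, the rows $(\beta^t_{ij})_j$ are independent over $i$ in both
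models. Relative to the Bernoulli reference, row $i$ has density
$w(u_i^te^{h_i^t})$ under $\Theta$ and $w'(u_i^te^{h_i^t})$ under $\Theta'$. On the
event $\|h_i^t\|\le1$ both densities are at least $1/e$, and by \eqref{eq:norm} they
differ by $O(\Delta)$. The complement has probability at most $s^{-3}$ in both
models. So the squared Hellinger distance of a round is
$O(n\Delta^2+ns^{-3})=o(1)$. We can therefore couple the two boards, round by
round, to be equal and good with probability $1-o(1)$.

\emph{Step 5 (the closing bits).}
Condition on a good board after all $S$ rounds, so that the labels are independent
with laws $\nu_i$. Replace the second term of \eqref{eq:closing} by
$r_{ij}(x)=S'U(x_i-\nu_i,x_j-\nu_j)$. This moves each probability by $O(\tau/s)$, at
a total squared Hellinger cost $O(n^2\tau^2/(\rho s^2))=o(1)$.

Let $\tilde x$ be an independent copy of $x$. The $\chi^2$ divergence of the
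resulting mixture from independent Bernoulli$(p_{ij})$ bits satisfies
\[
1+\chi^2=\E\prod_{i<j}\Bigl(1+\frac{r_{ij}(x)r_{ij}(\tilde x)}{p_{ij}(1-p_{ij})}\Bigr)
\le\E\exp\sum_{i<j}\frac{r_{ij}(x)r_{ij}(\tilde x)}{p_{ij}(1-p_{ij})}.
\]
Apply Lemma~\ref{lem:quad} to $Y_i=(x_i-\nu_i)\otimes(\tilde x_i-\nu_i)$, with
coefficients of size $O(\tau^2/\rho)=O(1/s)$. It gives $\chi^2\to0$. The same holds
under $\Theta'$ with $p'_{ij}$.

Finally $U(\mu_i,\mu_j)=\tau\,w(u_i^{S-1}\sV u_j^{S-1})$, so
$|p_{ij}-p'_{ij}|\le C\tau R\Delta$ by \eqref{eq:norm}. The two product laws are
therefore at squared Hellinger distance $O(R^2n^2/s^2)=o(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:barrier} when $\rho< s^{-1+\eps}$}
By monotonicity we may take $n=\lfloor s^{1-(k_0+2)\eps}\rfloor$. Then
$n\rho\le s^{-\eps}$. By the first moment method, with probability $1-o(1)$ all
components are trees with at most $k_1=\lceil2/\eps\rceil$ vertices.

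Put $\Delta_1=s^{-1/2+k_0\eps/2}$, so that $n\Delta_1^2\to0$ and $\rho\le\Delta_1$.
Expand $B=P\circ\sigma+U$ and $B'=P\circ\sigma'+U'$, and use
$\sqrt{\rho/s}\le\rho s^{\eps/2}$. This gives
\begin{equation}\label{eq:plain}
|t(T;B/\rho)-t(T;B'/\rho)|=O(\Delta_1)
\end{equation}
for uncolored trees with at most $k_0$ vertices. By Lemma~\ref{lem:basis} it holds
for every fixed tree. The one-edge tree shows that both densities are of order
$\rho$.

Let $\lambda=-\log(1-B)$ entrywise, and $Q=\sum_{i<j}\lambda(x_i-w,x_j-w)$.
Lemma~\ref{lem:quad}, applied to $Q$ and $2Q$, gives $\E(e^Q-1)^2\to0$. So the
measure $\mathbb M(G)=\E[\PP(G\mid x)e^Q]$ is within $o(1)$ of $\PP^n_\Theta$ in
$\ell^1$. We have
\[
\sum_{i<j}\lambda(x_i,x_j)=Q+(n-1)\sum_i\lambda(x_i,w)-\binom n2\lambda(w,w).
\]
Hence $\mathbb M(G)$ is a constant times the product, over the components $T$ of
$G$, of
\[
\omega(T)=\E\Bigl[\prod_{uv\in E(T)}\frac{B_{x_ux_v}}{1-B_{x_ux_v}}
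\prod_{v}e^{-(n-1)\lambda(x_v,w)}\Bigr].
\]
Define $\mathbb M'$ and $\omega'$ in the same way from $\Theta'$.

Let $T$ be a tree with at most $k_1$ vertices. Then $\omega(T)$ has order
$\rho^{e(T)}$. Replacing $B/(1-B)$ and $\lambda$ by $B$ changes it by a factor
$1+O(\rho)$. Expand the exponentials to order $k_1$, with relative error
$O(s^{-2})$. Each term is the density of $T$ with some leaves attached, so
\eqref{eq:plain} gives $\omega(T)/\omega'(T)=1+O(\Delta_1)$.

Let $N_T$ count the components isomorphic to $T$. Directly,
\[
\E N_T=\frac{n(n-1)\cdots(n-e(T))}{|\mathrm{Aut}\,T|}\,\omega(T)\,(1+O(\rho)),
\]
so its two means differ by $O(n\Delta_1)$. Changing one edge changes $N_T$ by at
most two. The Efron--Stein inequality, applied to the labels and to independent
uniform variables generating the edges, gives $\mathrm{Var}\,N_T=O(n^2\rho)=O(n)$.

It follows that $\sum_TN_T\log(\omega(T)/\omega'(T))$ has variance $O(n\Delta_1^2)$
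in both models, and that its two means differ by $O(n\Delta_1^2)$. So on a set of
probability $1-o(1)$ under both models, $\mathbb M/\mathbb M'$ equals a constant
times $1+o(1)$. Both measures give this set mass $1+o(1)$, so the constant tends to
one. \qed

\subsection{Typical graphs and their embeddings}\label{app:typical}
Fix $\Theta\in\cB_N$, and put $\rho=\rho(\Theta)$ and $\theta=\sqrt{\rho/N}\ge1/N$.
Call a triple $(\sigma,P,\tau)$ \emph{adapted} if $\tau\ge\theta$, the entries of
$P$ lie in $[0,1]$ and are $O(\rho)$, and $V=(B-P\circ\sigma)/\tau$ is $O(1)$.

Let $A$ be the adjacency matrix of a graph with labels $x$, and let
$c_i=\sigma(x_i)$. Define
\[
M_{ij}=\frac{A_{ij}-P_{c_ic_j}}{N\tau},\qquad
\hat t(T)=\frac1N\sum_{i}\prod_{uv\in E(T)}M_{i_ui_v},
\]
where the sum is over all color-respecting maps $i:V(T)\to[N]$. For a colored
forest, $\hat t$ is the product over its components.

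\begin{lemma}\label{lem:moments}
For an adapted triple and a fixed colored forest $T$, $\mathrm{Var}\,\hat t(T)=O(1/N)$.
For a fixed colored tree,
\[
\E\hat t(T)=t(T;V)+\Phi_T+O(N^{-1/2}).
\]
Here $\Phi_T$ is a polynomial of bounded degree in boundedly many colored tree
densities of $V$. Its coefficients depend only on $(N,P,\tau)$ and are
$O(\theta/\tau)$.
\end{lemma}
\begin{proof}
For $i\ne j$ and $p=P_{c_ic_j}$ we have
$N\,\E[M_{ij}^l\mid x]=\alpha_l+\beta_lV_{x_ix_j}$, where
\[
\alpha_l=N\,\frac{p(1-p)^l+(1-p)(-p)^l}{(N\tau)^l},\qquad
\beta_l=\frac{(1-p)^l-(-p)^l}{(N\tau)^{l-1}} .
\]
Thus $\alpha_1=0$ and $\beta_1=1$, while $\alpha_l,\beta_l=O(\theta/\tau)$ for
$l\ge2$. Also $M_{ii}=O(N^{-1/2})$.

Group the maps $i$ according to which vertices they identify. A quotient with $v$
vertices and $e$ distinct non-loop edges contributes $O(N^{v-e})$ to the expected
unnormalized sum, times $O(N^{-1/2})$ for each loop. For a tree $T$, the only
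quotients that matter are thus the loopless ones whose underlying graph is a tree.
The trivial quotient gives $t(T;V)+O(1/N)$. Every other one has a multiple edge,
and together they give $\Phi_T+O(1/N)$.

For the variance, let $T$ have $l$ components. Maps with disjoint images give
independent terms. The union of two overlapping images has at most $2l-1$
components. So overlapping pairs contribute $O(N^{2l-1})$ to the second moment of
the unnormalized sum, and the same count bounds their contribution to its squared
mean. Divide by $N^{2l}$.
\end{proof}

For each coloring $\sigma$, fix one representative block of each color. Let
$P_\sigma$ be the corresponding submatrix of $B$, and put
$\tau_\sigma=\max(\theta,\max|B-P_\sigma\circ\sigma|)$. Let $k_2=k_2(K,\eta)$ be
large enough for the finitely many uses below.

\begin{definition}
A graph is \emph{$\Theta$-typical} if it has labels $x$ such that:
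\begin{enumerate}
\item[(i)] every block has at least $bN/2$ nodes, and the number of edges lies in
$[b\rho N^2/4,\ \rho N^2]$;
\item[(ii)] $\|A-(B_{x_ix_j})_{i,j}\|\le N^\eta\sqrt{N\rho}$ in operator norm;
\item[(iii)] $|\hat t(T)-\E\hat t(T)|\le N^{-1/2+\eta}$ for every triple
$(\sigma,P_\sigma,\tau_\sigma)$ and every colored forest with at most $k_2$
vertices.
\end{enumerate}
\end{definition}
\noindent The true labels satisfy these conditions with probability $1-o(1)$, by
the Chernoff bound, the matrix Bernstein inequality \citep{Tro12}, and Chebyshev's
inequality with Lemma~\ref{lem:moments}.

For any adapted triple,
\begin{equation}\label{eq:recenter}
M_{ij}=\frac{\tau_\sigma}{\tau}\,(M_\sigma)_{ij}+\frac1N\cdot\frac{(P_\sigma-P)_{c_ic_j}}{\tau},
\end{equation}
where $M_\sigma$ belongs to $(\sigma,P_\sigma,\tau_\sigma)$. So $\hat t(T)$ is a linear
combination, with bounded coefficients, of the forest statistics in (iii). Hence
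$\hat t(T)-\E\hat t(T)=O(N^{-1/2+\eta})$ for every adapted triple.

\paragraph{Choosing a scale.}
Let $G$ be typical. Put $\bar\rho=4|E(G)|/(bN^2)$, so that
$\rho\le\bar\rho\le4\rho/b$. Put $\tau_j=N^{j\eta}\sqrt{\bar\rho/N}$ and $\sA=A/N$.
The distance between two blocks is the sup-norm distance between their rows of
$B$. Call $j\in[J]$ a \emph{gap} for $(G,\Theta)$ if $(\tau_j,\tau_{j+1}]$ contains
no block distance and no absolute value of an eigenvalue of $\sA$. By (ii) and
Weyl's inequality, at most $K$ eigenvalues exceed $\tau_1$ in absolute value. So at
most $K+\binom K2<J/2$ indices fail to be gaps.

Fix a gap $j$ and put $\tau=\tau_j$. Being within distance $\tau$ is an equivalence
relation on blocks. Let $\sigma$ be the resulting coloring. Let $P$ be any table
that makes $(\sigma,P,\tau)$ adapted, for example $P_\sigma$. By (ii), $\|M\|=O(1)$.

Let the $r\le K$ columns of the $N\times r$ matrix $\varphi$ span the eigenvectors of
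$\sA$ with eigenvalues exceeding $\tau$ in absolute value, normalized by
$\varphi^\top\varphi=NI$. Write $\sA\varphi=\varphi\Lambda$, with $\Lambda$ symmetric.
The \emph{embedding} is $X=\varphi\Lambda$. Denoting rows by subscripts, put
\[
z_c=\frac1N\sum_iP_{cc_i}\varphi_i,\qquad y=M\varphi,\qquad
f_c=z_c\Lambda^{-1},\qquad \Gamma=\tau\Lambda^{-1}.
\]
Then $\|\Gamma\|\le N^{-\eta}$ and
\begin{equation}\label{eq:embed}
X_i=z_{c_i}+\tau y_i,\qquad \varphi_i=f_{c_i}+y_i\Gamma .
\end{equation}
A \emph{decorated} tree is a colored tree with a monomial in $r$ variables at each
vertex. Its statistic $\hat t(T)$ includes these monomials, evaluated at $y_{i_v}$,
as extra factors.

\begin{lemma}\label{lem:embed}
\emph{(a)} $f_c=O(1)$ and $P_{cd}=z_cf_d^\top+O(\tau)$.

\emph{(b)} For $c\ne d$, both $N^\eta\tau$ and $\max_e|P_{ce}-P_{de}|$ are
$O(|z_c-z_d|)$.

\emph{(c)} For a fixed decorated tree, and $k_2$ large enough, $\hat t(T)$ is within
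$O(1/N)$ of a fixed polynomial in the $f_c$, in $\Gamma$, and in undecorated
statistics of trees with at most $k_2$ vertices. In particular it is $O(1)$.
\end{lemma}
\begin{proof}
(a) Since $\|M\|=O(1)$, we have $N^{-1}\sum_i|y_i|^2=O(1)$. Then \eqref{eq:embed} and
(i) give $f_c=O(1)$. Let $f$ be the matrix with rows $f_{c_i}$. In operator norm,
$(P_{c_ic_j}/N)$ is within $O(\tau)$ of $\sA$, which is within $\tau$ of
$\varphi\Lambda\varphi^\top/N$. Moreover
$\varphi\Lambda\varphi^\top-f\Lambda f^\top=\tau(y\varphi^\top+fy^\top)$ has norm
$O(N\tau)$. So the matrix $(P_{c_ic_j}-z_{c_i}f_{c_j}^\top)$ has norm $O(N\tau)$. It is
constant on blocks of side at least $bN/2$, so its entries are $O(\tau)$.

(b) By (a), $\max_e|P_{ce}-P_{de}|\le C|z_c-z_d|+C\tau$. By the gap, the left side is
at least $N^\eta\tau-C\tau$.

(c) Iterating $y=Mf+My\Gamma$ gives $y=\sum_{l\ge0}M^{l+1}f\,\Gamma^l$. Keeping $l_0$
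terms leaves an entrywise error $O(N^{1/2-\eta l_0})$. We have $|M_{ij}|\le1$ and
$|y_i|=O(\sqrt N)$, so for a large constant $l_0$ the truncation changes $\hat t(T)$
by $O(1/N)$. Each retained term attaches a colored path to a vertex of $T$.
\end{proof}
\noindent The case $r=0$ is allowed. By (b) there is then only one color.

\subsection{Proof of Proposition~\ref{prop:census}}\label{app:census}
Let $G$ be $\Theta$-typical and $G'$ be $\Theta'$-typical, with equal counts. Our list
of motifs contains the single edge. So the graphs share $\bar\rho$ and the $\tau_j$,
and their densities have the same order. Choose a common gap and put $\tau=\tau_j$.
Primes mark the objects of $G'$. To begin with, take $P=P_\sigma$ and $P'=P'_{\sigma'}$.

\emph{Step 1 (the counts determine the embedding).}
Let $k$ and $q$ be $K$-bounded integers, fixed in Step 2. For each uncolored tree
with at most $k$ vertices, and all exponents $d_v\le k$, form the tensor
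\[
\frac1N\sum_{i:V(T)\to[N]}\ \prod_{uv\in E(T)}\sA_{i_ui_v}\ \bigotimes_v\varphi_{i_v}^{\otimes d_v}.
\]
Let $\mathcal T$ be the list of these tensors. Their entries are at most $N^{k^2/2}$ in
absolute value. We claim that $r=r'$ and that, after replacing $\varphi'$ by
$\varphi'O$ for an orthogonal matrix $O$,
\begin{equation}\label{eq:align}
|\mathcal T-\mathcal T'|\le N^{-q}.
\end{equation}

For an integer $\ell\ge3$ put $g(u)=1-\prod_\lambda(1-(u/\lambda)^\ell)$. The product
runs over the at most $2K$ eigenvalues of $\Lambda$ and $\Lambda'$. Then $g=1$ at these
eigenvalues, and $g=O(N^{-\eta\ell})$ on $[-\tau,\tau]$. Hence, in both graphs,
\begin{equation}\label{eq:filter}
N\,g(\sA)_{ij}=\langle\varphi_i,\varphi_j\rangle+O(N^{1-\eta\ell}).
\end{equation}
The polynomial $g$ involves only the powers $\ell,2\ell,\dots,2K\ell$. If the cycles of
these lengths have equal counts and $\eta\ell\ge2$, taking traces gives $r=r'$.

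We use three classical facts.
\begin{itemize}
\item The polynomial invariants of a compact linear group are finitely generated
and separate its orbits.
\item For the orthogonal group acting on a list of tensors, the invariants are
spanned by complete contractions of tensor products \citep{Weyl39}.
\item If $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic
set, and $F_1$ vanishes wherever $F_2$ does, then $|F_1|\le C|F_2|^\gamma$ for some
$C,\gamma>0$. This is the \L ojasiewicz inequality \citep[Section~2.6]{BCR98}.
\end{itemize}
They give finitely many complete contractions $I_h$ and an exponent $\gamma>0$,
depending only on $r$ and $k$, such that on the unit ball
\[
\min_O|\mathcal T-O\cdot\mathcal T'|\le C\Bigl(\sum_h|I_h(\mathcal T)-I_h(\mathcal T')|\Bigr)^\gamma .
\]

Each $I_h(\mathcal T)$ is a normalized sum over maps of a forest of $K$-bounded size,
with some additional factors $\langle\varphi_{i_u},\varphi_{i_v}\rangle$. Replace these
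factors using \eqref{eq:filter}. The error is $O(N^{C_2-\eta\ell})$, with $C_2$
$K$-bounded. The result is a linear combination of homomorphism counts, with the
same coefficients for $G$ and $G'$. Its motifs arise from the forest by adding, for
each additional factor, a path from $u$ to $v$ whose length is one of
$\ell,\dots,2K\ell$. These graphs are simple because $\ell\ge3$.

Put all these motifs, for all $r\le K$, on the list, together with the cycles above.
Then $I_h(\mathcal T)-I_h(\mathcal T')=O(N^{C_2-\eta\ell})$. The $I_h$ are homogeneous,
so we may apply the inequality to $N^{-k^2}\mathcal T$ and $N^{-k^2}\mathcal T'$. This
gives \eqref{eq:align} with $\ell=\lceil C_3/\eta\rceil$ and $C_3$ $K$-bounded. The list
has $K$-bounded length, and its motifs have at most $C_1/\eta$ vertices.

\emph{Step 2 (approximate indicators).}
Let $z\in\R^r$. Let $\zeta_1,\zeta_2,\dots$ be at most $K$ points, at distances
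$\tau\le d_1\le d_2\le\cdots$ from $z$. Define the nonnegative polynomial
\[
\chi(X)=\prod_l\bigl(|X-\zeta_l|/d_l\bigr)^{2^lk_0},
\]
which we call the \emph{bump} at $z$ against the $\zeta_l$. As polynomials in $y$,
\begin{equation}\label{eq:bump}
\begin{aligned}
&\chi(z+\tau y)-1 &&\text{has coefficients } O(\tau/d_1),\\
&\chi(\zeta_l+\tau y) &&\text{has coefficients } O((\tau/d_l)^{2k_0}).
\end{aligned}
\end{equation}
The first bound is immediate. For the second, factor $l$ contributes
$(\tau/d_l)^{2^lk_0}$ and later factors contribute $O(1)$. Earlier factors contribute
at most $O((d_l/\tau)^{(2^l-2)k_0})$.

A \emph{soft statistic} is a normalized sum over all maps of a tree with at most $k_0$
vertices. Its edge factors have the form $(A_{i_ui_v}-p_{uv})/(N\tau)$ with
$p_{uv}\in[0,1]$. Its vertex factors are bumps $\chi(X_{i_v})$, possibly multiplied by
a coordinate of $(X_{i_v}-z)/\tau$. All centers used below are $O(1)$, and
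$\tau\ge1/N$. So the degrees are $K$-bounded and the coefficients are at most a
$K$-bounded power of $N$.

The matrix $\Lambda=\varphi^\top\sA\varphi/N$ is one of the tensors in $\mathcal T$.
Choosing first $k$ and then $q$ large enough, \eqref{eq:align} shows that
\emph{each soft statistic takes the same value on $G$ and $G'$ up to $O(1/N)$}. It also
shows that $\Lambda-\Lambda'$, $\Lambda^{-1}-\Lambda'^{-1}$ and $\Gamma-\Gamma'$ are
$O(1/N)$.

\emph{Step 3 (the colors correspond).}
Suppose some center $z'_c$ is at distance at least $H\tau$ from every $z_d$, with
$H\ge1$. Let $\chi$ be the bump at $z'_c$ against the $z_d$. By \eqref{eq:bump} and
Lemma~\ref{lem:embed}(c), the average of $\chi(X_i)$ in $G$ is $O(1/H)$. In $G'$, the
nodes of color $c$ alone contribute at least $b/2-O(1/H)$, and $\chi\ge0$. Hence
$H=O(1)$.

The same argument applies with the graphs exchanged. By Lemma~\ref{lem:embed}(b), the
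colors can therefore be put in bijection so that $z'_c-z_c=O(\tau)$. Now
\[
z_cf_d^\top-z'_cf_d'^\top=(z_c-z'_c)f_d^\top+f'_c(\Lambda'-\Lambda)f_d^\top+f'_c(z_d-z'_d)^\top=O(\tau),
\]
so $P'-P=O(\tau)$ by Lemma~\ref{lem:embed}(a). Thus $(\sigma',P,\tau)$ is adapted to
$\Theta'$. From now on we use the table $P$ in both graphs. This moves each $z'_c$ by
$O(\tau)$.

\emph{Step 4 (the discrepancy).}
Put $o_c=(z'_c-z_c)/\tau=O(1)$ and $|o|=\max_c|o_c|$. Let $D$ be the largest value of
$|t(T;V)-t(T;V')|$ over colored trees with at most $k_0$ vertices. Put
\[
\mathcal E=D+|o|+N^{-1/2+\eta}.
\]
In both models $\theta/\tau\le N^{-\eta}$. Typicality and Lemmas~\ref{lem:basis}
and~\ref{lem:moments} give, for trees with at most $k_2$ vertices,
\begin{equation}\label{eq:transfer}
\hat t(T)-\hat t'(T)=t(T;V)-t(T;V')+O(N^{-\eta}D+N^{-1/2+\eta}).
\end{equation}
Also $f'_c-f_c=O(N^{-\eta}|o|+1/N)$. So by Lemma~\ref{lem:embed}(c), for decorated trees
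of $K$-bounded size and degree,
\begin{equation}\label{eq:decorated}
\hat t(T)-\hat t'(T)=O(D+N^{-\eta}|o|+N^{-1/2+\eta}).
\end{equation}
In $G'$ put $\tilde y_i=y'_i+o_{c'_i}$, so that $X'_i=z_{c'_i}+\tau\tilde y_i$. If the
decorations in $G'$ are evaluated at $\tilde y$ instead of $y'$, the difference in
\eqref{eq:decorated} is $O(\mathcal E)$.

\emph{Step 5 (contraction).}
Let $\chi_c$ be the bump at $z_c$ against the other $z_d$. For a tree $T$ with at most
$k_0$ vertices and colors $c_v$, consider the soft statistic
\[
S_T=\frac1N\sum_{i:V(T)\to[N]}\ \prod_v\chi_{c_v}(X_{i_v})\prod_{uv\in E(T)}\frac{A_{i_ui_v}-P_{c_uc_v}}{N\tau}.
\]
Split the sum according to the actual colors $d_v$ of the nodes $i_v$, and put
$\delta_v=|z_{c_v}-z_{d_v}|/\tau$. By Lemma~\ref{lem:embed}(b), each $\delta_v$ is zero or
at least $N^\eta/C$. Each edge factor equals $M_{i_ui_v}+\kappa_{uv}/N$ for a constant
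$\kappa_{uv}=O(\delta_u+\delta_v)$. Choosing the term $\kappa_{uv}/N$ cuts the tree at that
edge and supplies the normalization of the new component.

By \eqref{eq:bump}, a vertex with $d_v=c_v$ contributes $1$ plus a polynomial in $y_{i_v}$
with coefficients $O(N^{-\eta})$. Any other vertex contributes a polynomial with
coefficients $O(\delta_v^{-2k_0})$, and it lies on fewer than $k_0$ edges. Therefore
\[
S_T=\hat t(T)+N^{-\eta}\Psi_T,
\]
where $\Psi_T$ is a polynomial with bounded coefficients in decorated statistics of
$K$-bounded size and degree. Its coefficients depend only on $N$, $\tau$, $P$ and the
$z_c$. So the same identity holds in $G'$, with the same polynomial and with decorations
evaluated at $\tilde y$.

By Steps 2 and 4, $\hat t(T)-\hat t'(T)=O(N^{-\eta}\mathcal E)$. Then \eqref{eq:transfer}
gives
\begin{equation}\label{eq:D}
D=O(N^{-\eta}\mathcal E+N^{-1/2+\eta}).
\end{equation}
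The same expansion of the soft statistic $N^{-1}\sum_i\chi_c(X_i)(X_i-z_c)/\tau$ gives
\[
\frac1N\sum_{i:\,c_i=c}y_i-\frac1N\sum_{i:\,c'_i=c}(y'_i+o_c)=O(N^{-\eta}\mathcal E).
\]
With \eqref{eq:decorated} and (i), this yields
$|o|=O(D+N^{-\eta}\mathcal E+N^{-1/2+\eta})$. Combining it with \eqref{eq:D}, we get
$\mathcal E\le CN^{-\eta}\mathcal E+CN^{-1/2+\eta}$. Hence $D=O(N^{-1/2+\eta})$.

Finally, let $s=N^{1-4J\eta}$ and let $\rho$ be the larger density. Then
$\tau=o(\sqrt{\rho/s})$ and $D=o(s^{-1/2})$. So $U=\tau V$ and $U'=\tau V'$ satisfy
Definition~\ref{def:matched}. \qed

\subsection{Proofs of Theorems~\ref{thm:main}(a), \ref{thm:pair} and~\ref{thm:pipeline}}
Take $C_1\ge1$ and $C_K=8J(k_0+3)C_1$.

\paragraph{Proof of Theorem~\ref{thm:main}(a).}
Put $\eta=C_1/m$ and $s=N^{1-4J\eta}\ge N^{1/2}$. Let $\hat\Theta$ be any member of $\cB_N$
that has a typical graph with the observed counts, and an arbitrary member if there is
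none. If $G$ is $\Theta$-typical, Proposition~\ref{prop:census} shows that $\Theta$ and
$\hat\Theta$ are $s$-matched. Their densities are at least $1/N\ge s^{-1-8J\eta}$. Apply
Proposition~\ref{prop:barrier} with $\eps=8J\eta$, and note that
$N^{1-C_K/m}\le s^{1-(k_0+2)\eps}$. \qed

\paragraph{Proof of Theorem~\ref{thm:pair}.}
Part (a) is Proposition~\ref{prop:barrier} with $\eps/(k_0+2)$ in place of $\eps$. For (b),
put $N=\lceil s^{1+\eps}\rceil$ and $\eta=\eps/(9J)$. Then $N^{1-4J\eta}\ge s$, so the pair is
not $N^{1-4J\eta}$-matched. By Proposition~\ref{prop:census}, no census of order
$\lceil C_K/\eps\rceil$ is typical for both models. Choose the model for which the
observed census is typical. \qed

\paragraph{Proof of Theorem~\ref{thm:pipeline}.}
Round the parameters to multiples of $N^{-3}$, rounding $B$ upward, and replace $b$ by
$b/2$. This changes the graph laws by $O(1/N)$. So we may assume that $\Theta$ lies on a
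grid of $N^{O(K^2)}$ candidates. Take $\eta=\eps/(8J(k_0+3))$.

For each $j\in[J]$, compute the embedding $X$ at the threshold $\tau_j$. Join two nodes if
their rows are within $N^{\eta/2}\tau_j$, and call the connected components
\emph{clusters}. Suppose that $G$ is $\Theta$-typical and $j$ is a gap for $(G,\Theta)$.
Lemma~\ref{lem:embed}(c) bounds $N^{-1}\sum_i|y_i|^p$ for an even $p\ge4/\eta$, so
$\max_i|y_i|=O(N^{\eta/4})$. By Lemma~\ref{lem:embed}(b), the clusters are exactly the color
classes.

Accept a candidate $\Theta'$ if it passes two checks. First, the edge count of $G$ satisfies
(i) for $\Theta'$. Second, for every gap $j$ of $(G,\Theta')$, the clusters can be put in
bijection with the colors of $\Theta'$ as follows: every statistic $\hat t(T)$ of a colored
forest with at most $k_0$ vertices, computed with $P'_{\sigma'}$ and $\tau_j$, is within
$N^{-1/2+2\eta}$ of its expectation under $\Theta'$. These expectations use the true colors
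of $\Theta'$, and they are the explicit finite sums in the proof of Lemma~\ref{lem:moments}.
Return any accepted candidate.

The true $\Theta$ is accepted. Let $\Theta'$ be accepted, and take a common gap. The
one-edge statistics are bounded for both tables, so $P'_{\sigma'}-P_\sigma=O(\tau)$.
Recentering as in \eqref{eq:recenter} gives \eqref{eq:transfer} with left side zero and with
$N^{-1/2+2\eta}$ as the last error term. So $D=O(N^{-1/2+2\eta})$, and the pair is
$N^{1-4J\eta}$-matched. Conclude as for Theorem~\ref{thm:main}(a). \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}
Put $\alpha=1/(100m)$, $d=N^\alpha$ and $\delta=N^{-1/4}$. Take two blocks of equal weight,
with edge probability $(1+\lambda)d/N$ inside blocks and $(1-\lambda)d/N$ between them. Let
$\lambda=1/2$ for $\Theta$ and $\lambda=1/2+\delta$ for $\Theta'$.

\emph{Step 1 (the full graph separates).}
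Let $s=N^{1-0.6\alpha}$. Then $s\rho\to\infty$, so $\sqrt{\rho/s}=o(\rho)$, and an $s$-matching
would have to give the two blocks different colors. A monochromatic edge then has a
density gap of order $\delta\rho$, which exceeds $s^{-1/2}\sqrt{\rho/s}$. So the pair is not
$s$-matched. Theorem~\ref{thm:pair}(b) with $\eps=\alpha/10$ gives
$\TV(\PP^n_\Theta,\PP^n_{\Theta'})\to1$ for $n\ge N^{1-\alpha/2}$.

\emph{Step 2 (a coupling).}
Draw the labels, an independent graph $H\sim G(N,2d/N)$, and a uniform variable on each
edge of $H$. Keep an edge if its variable is at most $(1\pm\lambda)/2$, with the sign given
by the labels. The two values of $\lambda$ produce $G\sim\PP^N_\Theta$ and
$G'\sim\PP^N_{\Theta'}$. Each edge of $H$ is treated differently with probability $\delta/2$.

Let $X\in\mathbb Z^I$ list the subgraph counts in $G$ of the $I$ trees with $2$ to $m$
vertices. Let $Y$ list the counts of the connected graphs with at most $m$ vertices that
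contain a cycle. Define $X',Y'$ from $G'$. The census of $G$ is a function of $(X,Y)$.

Each potential copy of a tree $T$ is present with probability $(d/N)^{e(T)}$ in both graphs.
So each coordinate of $X-X'$ is a sum of centered terms, and vertex-disjoint copies give
independent terms. An intersecting pair contributes at most $m\delta$ times the probability
that its connected union lies in $H$. Therefore
\begin{equation}\label{eq:wass}
\E|X-X'|\le C(\delta Nd^{2m})^{1/2}=CN^{0.385}.
\end{equation}

Call a cycle \emph{short} if its length is at most $m$. With probability $1-o(1)$, all
degrees of $H$ lie in $[d,3d]$ and $H$ has at most $d^{m+1}$ short cycles. We work on this
event. The vectors $Y,Y'$ depend only on the $O(d^{2m+1})$ edges within distance $m$ of a
short cycle. So $Y=Y'$ with probability $1-o(1)$.

\emph{Step 3 (the tree counts have a smooth law).}
Greedily choose at least $c_0Nd^{-3m}$ vertices of $H$, at mutual distance more than $3m$ and
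at distance more than $2m$ from all short cycles. At each one, fix a copy in $H$ of one of
the $I$ trees, and call it a \emph{gadget}. Arrange the gadgets in batches, each containing
every tree once.

Let $\mathcal F$ be generated by $H$, the labels, and the variables of all edges outside the
gadgets. Then $Y$ and $Y'$ are $\mathcal F$-measurable. No connected subgraph with at most $m$
vertices meets two gadgets. So given $\mathcal F$, $X$ is a constant plus a sum of independent
vectors $X^g$, where $X^g$ counts the copies that use an edge of the gadget $g$.

Let $g$ have type $T$. Let $v^g$ be the alternating sum of $X^g$ over the $2^{e(T)}$ states of
its edges, with a plus sign when all are present. Its coordinate $T'$ counts the copies of
$T'$ that contain all of $g$ and whose other edges are present. This is $1$ for $T'=T$ and
$0$ for any other $T'$ with $e(T')\le e(T)$. For larger $T'$ it is $O(d^{e(T')-e(T)})$. The
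vectors $v^g$ of one batch thus form a unitriangular integer matrix. Its inverse has integer
entries of size $O(d^m)$.

Write $\|\cdot\|$ for sup-norm distance to the integer lattice. It follows that for every
$\vartheta\in\R^I$, each batch has a gadget with
$\|\langle\vartheta,v^g\rangle\|\ge c_0d^{-m}\|\vartheta\|$. Two of its states then give values of
$\langle\vartheta,X^g\rangle$ that differ modulo one by at least $2^{-m}c_0d^{-m}\|\vartheta\|$. Each
state has probability at least $5^{-m}$. Multiplying over the batches, and decreasing $c_0$,
\[
\bigl|\E[e^{2\pi i\langle\vartheta,X\rangle}\mid\mathcal F]\bigr|
\le\exp(-c_0Nd^{-5m}\|\vartheta\|^2)=\exp(-c_0N^{0.95}\|\vartheta\|^2).
\]
The same bound holds for $X'$.

\emph{Step 4 (total variation).}
Let $p,p'$ be the conditional laws of $X,X'$ given $\mathcal F$. Put $\omega=N^{-0.45}$. Fix a
smooth even function $\psi$ that equals one on $[-1,1]^I$ and vanishes outside $[-2,2]^I$. Let
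$h$ be the function on $\mathbb Z^I$ with Fourier transform $\psi(\vartheta/\omega)$ on
$[-1/2,1/2]^I$. Then $h(u)=\omega^I\check\psi(\omega u)$ for a Schwartz function $\check\psi$. Hence
$\|h(\cdot+u)-h\|_1\le C\omega|u|$.

By Step 3, $p-p*h$ and $p'-p'*h$ are $O(\exp(-c_0N^{0.05}))$ in sup norm. The laws $p$ and $p'$
are supported on polynomially many points. Therefore
\[
\|p-p'\|_1\le\|(p-p')*h\|_1+o(1)\le C\omega\,\E\bigl[|X-X'|\bigm|\mathcal F\bigr]+o(1).
\]
By \eqref{eq:wass}, the expectation of the right side tends to zero. Together with Step 2, this
shows that the laws of $(X,Y)$ and $(X',Y')$ are at total variation distance $o(1)$. \qed

\end{document}
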